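# A Lossless Nonsmooth Parametrization for Lipschitz-Triangulable Constraints with Application to Variable Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametrization of a constraint set $C$ turns minimization over $C$ into an unconstrained problem. Smooth parametrizations create false stationary points at corners and branchings, and they cannot be uniformly well conditioned even on the two-dimensional sphere. We show that both defects come from smoothness. Let $C$ be compact, connected, and bi-Lipschitz homeomorphic to a $d$-dimensional polyhedron. We construct a locally Lipschitz parametrization of $C$ by $\mathbb R^{d^2+d+3}$ that, for every continuous cost, preserves local minimizers and regular and limiting stationary points in both directions. It changes slopes only by a locally bounded factor. A periodic parametrization with a single global factor exists, in some dimension, if and only if some map from a torus to $C$ has finite-index image on fundamental groups. For closed smooth manifolds with finite fundamental group, $d+3$ variables suffice. Through these periodic parametrizations, a derivative-free variable smoothing reaches an $\epsilon$-stationary point of a weakly convex composite problem over $C$ in $O(\epsilon^{-3})$ iterations from every initial point. These are existence results: we do not estimate the constants, and Clarke stationarity is not covered.

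**Index Terms:** nonconvex constraint, parametrization, Lipschitz quotient, Moreau envelope, variable smoothing

## 1. Introduction

Sparse PCA, dictionary learning, and sparse spectral clustering all combine a nonsmooth cost with a nonconvex constraint. They fit the following model.

**Problem 1.1.** Let $C$ be a closed subset of a Euclidean space $\mathcal X$. Let $h$ and $G$ be smooth, and let $g$ be Lipschitz and $\eta$-weakly convex.

$$\text{Minimize}\ \ f(x):=h(x)+g(G(x))\quad\text{over }x\in C.$$

The parametrization strategy [1–4] replaces it with an unconstrained problem.

**Problem 1.2.** Given a map $F$ from a Euclidean space $\mathcal Y$ onto $C$, minimize $f\circ F$ over $\mathcal Y$.

One would like this replacement to lose nothing. For smooth $F$ there are two obstacles.

The first is local. For Clarke regular $C$, Kume and Yamada [1, Appendix] showed that the two problems have the same stationary points for all costs in their class exactly when $N_C(F(y))=\operatorname{Ker}\mathrm DF(y)^*$ for all $y$. Levin, Kileel and Boumal [4, Thm. 2.4] showed that every smooth parametrization creates false stationary points, for some linear cost, wherever the tangent cone is not a linear space. This rules out boundaries, sparsity constraints, and complementarity constraints.

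The second is global. Even when $F$ is a submersion, $\mathrm DF$ can degenerate at infinity. A small gradient of $f\circ F$ then says nothing about Problem 1.1. Accordingly, [1] needs bounded iterates to obtain a limit point, the guarantee in [5] allows escape to infinity, and the conditioning bounds in [6] deteriorate with the radius. For spheres of dimension at least two, no smooth $F$ avoids this (Remark 3.9).

Since $f$ is already nonsmooth, we drop the smoothness of $F$. For connected sets that are bi-Lipschitz to a compact polyhedron, the first obstacle then disappears. The second becomes a question of topology, and it disappears whenever the fundamental group is finite (Theorems 3.1 and 3.2). Section 4 applies this to variable smoothing. The Appendix proves the necessary conditions.

**Notation.** We write $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, and $d(\cdot,\cdot)$ for distance. The regular and limiting subdifferentials are $\widehat\partial$ and $\partial$, the limiting normal cone is $N_C$, and the indicator function is $\iota_C$ [7]. We write $a\lesssim b$ if $a$ is at most a constant times $b$, where the constant does not depend on the points or scales involved. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. The letter $c$ denotes small positive constants.

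## 2. Preliminary

The *slope* of $\varphi:C\to\mathbb R$ at $x$ is

$$|\nabla\varphi|(x):=\limsup_{C\ni x'\to x}\frac{\max\{\varphi(x)-\varphi(x'),0\}}{\|x-x'\|}.$$

For a smooth function on a manifold, it is the norm of the Riemannian gradient.

**Definition 2.1.** A locally Lipschitz open surjection $F:\mathcal Y\to C$ is *lossless* if, on each bounded subset of $\mathcal Y$, there is $\kappa$ such that

$$\kappa^{-1}|\nabla\varphi|(F(y))\le|\nabla(\varphi\circ F)|(y)\le\kappa|\nabla\varphi|(F(y))\quad\text{for all }\varphi:C\to\mathbb R.\tag{1}$$

It is *uniformly lossless* if it is Lipschitz and one $\kappa$ works on all of $\mathcal Y$.

A Lipschitz map $F$ between metric spaces is a *Lipschitz quotient* [8] if there is $\kappa$ such that, for every source point $y$ and target point $x$,

$$F(y')=x\quad\text{for some }y'\text{ with }d(y,y')\le\kappa\,d(F(y),x).\tag{2}$$

Compositions of Lipschitz quotients are Lipschitz quotients.

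**Lemma 2.2.**

(a) A Lipschitz quotient $F:\mathcal Y\to C$ is uniformly lossless.

(b) Let $F$ be lossless and $\varphi$ continuous. Then $y$ is a local minimizer of $\varphi\circ F$ if and only if $F(y)$ is a local minimizer of $\varphi$ on $C$. Moreover,

$$0\in\partial(\varphi\circ F)(y)\iff0\in\partial(\varphi+\iota_C)(F(y)),$$

and the same holds with $\widehat\partial$.

*Proof.* (a) The Lipschitz bound gives the right inequality in (1). Property (2) gives the left inequality, openness, and surjectivity.

(b) The first claim follows from continuity and openness. Zero is a regular subgradient exactly where the slope vanishes. It is a limiting subgradient exactly at limits of points whose slopes tend to zero [9]. Now use (1), noting that openness lifts a sequence converging to $F(y)$ to one converging to $y$. ∎

For $f$ in Problem 1.1 and Clarke regular $C$, we have $\partial(f+\iota_C)=\partial f+N_C$ [7, 10.9]. Thus (b) is the equivalence studied in [1].

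**Definition 2.3.** A compact set $C\subset\mathcal X$ is a *Lipschitz polyhedron* if it is bi-Lipschitz homeomorphic to a finite simplicial complex.

Examples include compact smooth submanifolds with or without boundary [10], compact convex sets, finite unions of polytopes, and the set of $k$-sparse unit vectors. The truncated cone over a Lipschitz polyhedron in the unit sphere is another.

We use the following topological theorem.

**Fact 2.4** (Walsh [11]). Let $Y$ be a closed connected PL manifold of dimension at least three, and let $X$ be a compact connected polyhedron. Every continuous map $Y\to X$ that is onto on $\pi_1$ is homotopic to a continuous surjection $\psi$ with connected fibers.

Since $\psi$ is a closed map, preimages of connected open sets under $\psi$ are connected.

## 3. Lossless parametrization

**Theorem 3.1.** Let $C$ be a connected Lipschitz polyhedron of dimension $d\ge1$.

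(a) There is a lossless parametrization $F:\mathbb R^{d^2+d+3}\to C$.

(b) A periodic uniformly lossless parametrization exists if and only if there is a continuous map $\mathbb T^t\to C$, for some $t$, whose image on $\pi_1$ has finite index. It can then be chosen to be a Lipschitz quotient in $d^2+d+\max\{3,t\}$ variables. The condition holds whenever $\pi_1(C)$ has a finite-index subgroup isomorphic to $\{0\}$, $\mathbb Z$, or $\mathbb Z^2$.

(c) If any uniformly lossless parametrization exists, then $\pi_1(C)$ has an abelian subgroup of finite index.

**Theorem 3.2.** Let $C$ be a closed connected smooth submanifold of dimension $d$ with finite fundamental group. Then there is a periodic Lipschitz quotient $F:\mathbb R^{d+3}\to C$.

**Corollary 3.3.** Let $C$ be a closed cone whose intersection with the closed unit ball is a Lipschitz polyhedron. Then $C$ has a uniformly lossless parametrization. This includes every finite union of polyhedral cones, such as the $k$-sparse vectors and complementarity sets, and also the matrices of rank at most one.

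The proofs start from a map that is open only in an approximate sense. We thicken each of its values to a set, using a Moreau envelope to make the family of sets exactly open. Extra variables then parametrize these sets. For singular $C$, this is done one skeleton at a time over a fractal partition of the source.

### 3.1. Exact openness from a Moreau envelope

A metric space is *proper* if its closed balls are compact.

**Lemma 3.4.** Let $(Z,p)$ be a proper metric space, $(P,q)$ a proper geodesic space, and $\Phi:Z\to P$ an $L$-Lipschitz map. Suppose that the following hold with constants $A,B,L\ge1$ and $\varepsilon\in(0,1]$.

(i) For $z\ne z'$, there are points $z''\ne z$ arbitrarily close to $z$ with $p(z'',z')\le p(z,z')-\varepsilon p(z,z'')$.

(ii) If $q(\Phi z,x)\ge A$, there is $z'$ with $p(z,z')\le B$ and $q(\Phi z',x)\le q(\Phi z,x)-2$.

Put $M=L^2B^2$ and $R=2M+A$, and define

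$$u(z,x):=\min_{z'\in Z}\Big\{q(\Phi z',x)+\frac{p(z,z')^2}{B^2}\Big\},\qquad E(z):=\{x\mid u(z,x)\le R\}.$$

Then:

(a) $E(z)$ is compact. It is a union of closed balls, each containing the closed ball of radius $A$ about $\Phi z$ and lying within distance $R+M$ of $\Phi z$.

(b) If $p(z,z_1)\le1$, the Hausdorff distance between $E(z)$ and $E(z_1)$ is at most $(2L+1)p(z,z_1)$.

(c) For all $z$ and $x$, there is $z^*$ with $x\in E(z^*)$ and $p(z,z^*)\lesssim q(x,E(z))$.

*Proof.* Comparison with $z'=z$ shows that a minimizer $z'$ satisfies $p(z,z')\le LB^2$. So $E(z)$ is the union, over all $z'$ with $p(z,z')\le LB^2$, of the closed balls with center $\Phi z'$ and radius $R-p(z,z')^2/B^2$. These centers are within $M$ of $\Phi z$, and these radii lie in $[R-M,R]$. As $u$ is continuous in $x$, this gives (a).

Since $P$ is geodesic, we also get

$$q(x,E(z))=\max\{u(z,x)-R,0\}.\tag{3}$$

Using the minimizer for $z$ as a competitor for $z_1$ gives $u(z_1,x)\le u(z,x)+(2L+1)p(z,z_1)$. With (3), this proves (b).

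For (c), suppose $u(z,x)>R$. Then $q(\Phi z,x)>A$, and (ii) gives $u(z,x)\le q(\Phi z,x)-1$. Hence a minimizer $z'$ has $p(z,z')\ge1/L$. By (i), there are $z''\ne z$ arbitrarily close to $z$ with

$$u(z'',x)\le u(z,x)-2c\,p(z,z''),\qquad c:=\varepsilon/(2LB^2).$$

Now let $z$ be arbitrary, and let $z^*$ minimize $\max\{u(\cdot,x),R\}+c\,p(z,\cdot)$. The last inequality, applied at $z^*$, excludes $u(z^*,x)>R$. Comparison with $z$ and (3) give $c\,p(z,z^*)\le q(x,E(z))$. ∎

The next two lemmas parametrize the sets $E(z)$.

**Lemma 3.5.** Consider compact sets $E\subset\mathbb R^i$ that are unions of convex sets, each containing the ball $B(0,c)$ and contained in $B(0,1/c)$. There are bijections $H_E:[-1,1]^i\to E$ that are bi-Lipschitz and depend on $E$ in a Lipschitz way for the Hausdorff distance. The constants depend only on $c$ and $i$.

*Proof.* The gauge $\gamma_E(\xi)=\inf\{t>0\mid\xi\in tE\}$ is an infimum of convex gauges. So it is $c^{-1}$-Lipschitz and comparable to $\|\xi\|$. If $E$ and $E'$ are at Hausdorff distance $s$, then $\gamma_{E'}\le1+s/c$ on $E$, and thus $\gamma_{E'}\le(1+s/c)\gamma_E$. Take $H_E(a)=\|a\|_\infty a/\gamma_E(a)$ and $H_E(0)=0$. Its inverse is $\xi\mapsto\gamma_E(\xi)\xi/\|\xi\|_\infty$. ∎

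**Lemma 3.6.** There are maps $W_t:\mathbb T^{2i}\to[-1,1]^i$, for $0<t\le1$, such that the maps $tW_t:\mathbb T^{2i}\to[-t,t]^i$ are Lipschitz quotients with constants independent of $t$. Moreover, $\|W_t(w)-W_{t'}(w)\|\lesssim|\log(t/t')|$.

*Proof.* By taking products, it suffices to treat $i=1$. Let $s_j:\mathbb T\to[-1,1]$ be a triangle wave of period $2^{-j}$. Identify the square $[-1,1]^2$ radially with the unit disc. Let $\mathcal R_\theta$ be the self-map of the square induced by rotation through $-\theta\pi/2$. These maps are uniformly bi-Lipschitz and Lipschitz in $\theta$, and $\mathcal R_1(a,b)=(b,-a)$.

For $t=2^{-j-\theta}$ with $0\le\theta\le1$, let $W_t(w_0,w_1)$ be the first coordinate of

$$\mathcal R_\theta\big(s_j(w_{j\bmod2}),\,s_{j+1}(w_{(j+1)\bmod2})\big).$$

The definitions agree at dyadic $t$. The two waves use independent variables and have slopes comparable to $1/t$ in absolute value, which proves the claims. ∎

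**Proof of Theorem 3.2.** A finite Riemannian covering is a Lipschitz quotient, so we may assume that $C$ is simply connected. Enlarge its Riemannian distance $q$ by a constant factor, so that the metric is nearly flat on balls of radius $500$. Then every geodesic ball within distance $435$ of a point $x$ is convex in normal coordinates at $x$.

Fact 2.4 gives a null-homotopic surjection $\psi:\mathbb T^3\to C$ with connected fibers. Choose a smooth null-homotopic $\Phi$ within distance $1$ of $\psi$. Define

$$p(y,y'):=\min_\gamma\{\operatorname{diam}\Phi(\gamma)+\varepsilon_0\operatorname{length}(\gamma)\},$$

where $\gamma$ runs over paths from $y$ to $y'$. This metric is bi-Lipschitz equivalent to the flat one, and $\Phi$ is $1$-Lipschitz for it. Moving along an optimal path verifies (i) of Lemma 3.4.

The $\psi$-preimage of the open $1$-neighborhood of a minimizing geodesic from $\psi y$ to $\psi y'$ is open and connected. It therefore contains a path from $y$ to $y'$ with $\operatorname{diam}\Phi(\gamma)\le q(\Phi y,\Phi y')+6$. By compactness, the lengths of such paths can be bounded uniformly if we replace $6$ by $7$. Thus, for small $\varepsilon_0$,

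$$p(y,y')\le q(\Phi y,\Phi y')+8.$$

If $q(\Phi y,x)\ge3$, take $x'$ at distance $3$ from $\Phi y$ on a minimizing geodesic to $x$, and choose $y'\in\psi^{-1}(x')$. This verifies (ii) with $A=3$ and $B=12$. With $L=1$, we get $R+M=435$.

Since $\Phi$ is null-homotopic, $\Phi^*TC$ has a smooth orthonormal frame. Let $\widehat E(y)=\exp_{\Phi y}^{-1}E(y)\subset\mathbb R^d$ in this frame, and put

$$F(y,w):=\exp_{\Phi y}H_{\widehat E(y)}\big(s_0(w_1),\dots,s_0(w_d)\big).$$

By Lemmas 3.4(a,b) and 3.5, $F$ is Lipschitz on $\mathbb T^{3+d}$. Each $F(y,\cdot)$ is a Lipschitz quotient onto $E(y)$, with uniform constants.

Given $x$ at distance $r$ from $F(y,w)$, Lemma 3.4(c) gives $y^*$ with $x\in E(y^*)$ and $d(y,y^*)\lesssim r$. Then $q(F(y^*,w),x)\lesssim r$, so changing $w$ by $O(r)$ reaches $x$. This is (2). ∎

### 3.2. A partition of the source

Let $\mathcal K$ be a connected finite simplicial complex with vertex set $V$. Simplices are nonempty subsets of $V$. Realize $\mathcal K$, with the maximum norm, as

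$$X=\Big\{x\in\mathbb R_+^V\ \Big|\ \sum_vx_v=1,\ \operatorname{supp}x\in\mathcal K\Big\}.$$

Let $Y$ be either $\mathbb T^m$ with $m\ge3$, or $\Sigma\times\mathbb T$ with $m=3$. Here $\Sigma$ is a closed connected surface glued from squares by translations. In both cases $Y$ is tiled by cubes with consistent coordinate directions. Give $Y$ the length metric of the maximum norm. **Throughout Sections 3.2 and 3.3, we assume that some continuous map $Y\to X$ is onto on $\pi_1$.**

For a map $S:Y\to\mathcal K$, write

$$\Omega_v=\{y\mid v\in S(y)\},\qquad Y_\sigma=\{y\mid S(y)=\sigma\},$$

$$\delta_v(y)=\min\{1,d(y,Y\setminus\Omega_v)\},\qquad\delta(y)=\min_{v\in S(y)}\delta_v(y).$$

Let $p$ be the length metric on $Y_\sigma$ with line element $|dy|/\delta(y)$.

**Lemma 3.7.** There is $S$ such that all $\Omega_v$ are open, all $Y_\sigma$ are nonempty, and the following hold.

**(S1)** If $|S(y)|\ge2$, there is $y_0$ with $S(y_0)\subsetneq S(y)$ and $d(y,y_0)\lesssim\delta(y)$.

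**(S2)** If $S(y_0)\subset\sigma$ and $0<r\le1$, there is $y\in Y_\sigma$ with $d(y,y_0)\lesssim r$ and $\delta(y)\gtrsim r$.

**(S3)** For every $\Lambda\ge1$ there is $\Lambda'$ such that, for $y,y'\in Y_\sigma$,

$$d(y,y')\le\Lambda\min\{\delta(y),\delta(y')\}\ \Longrightarrow\ p(y,y')\le\Lambda'\,d(y,y')/\delta(y).$$

*Proof.* We label the cubes of finer and finer grids by simplices. A *$\sigma$-cube* is a closed cube whose label is contained in $\sigma$. Two cubes *touch* if they meet, and are *adjacent* if they share a facet. At every level we maintain two properties.

- **(L1)** Touching cubes have labels that are comparable under inclusion.
- **(L2)** For every $\sigma$, the $\sigma$-cubes containing any given point are connected under adjacency.

*Step 1: the initial labels.* Take $\psi:Y\to X$ from Fact 2.4. Let $O_\sigma$ be the open star of the barycenter of $\sigma$ in the barycentric subdivision. The sets $\psi^{-1}(O_\sigma)$ are open and connected, and they cover $Y$. Two of them meet exactly when their indices are comparable.

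In a sufficiently fine grid, choose connected unions of cubes $J_\sigma\subset\psi^{-1}(O_\sigma)$ that cover $Y$ and meet whenever their indices are comparable. Trisect the grid, and let $J_\sigma^+$ be the union of the small cubes touching $J_\sigma$. We may take the grid fine enough that $J^+_\sigma\subset\psi^{-1}(O_\sigma)$. Label each small cube by the least $\sigma$ for which it lies in $J^+_\sigma$. These are the cubes of level $0$, and we rescale their side to $1$.

Property (L1) holds. The $\sigma$-cubes form the nonempty connected set $\bigcup_{\tau\subset\sigma}J_\tau^+$.

For (L2), index the small cubes containing a point by the large cubes containing it, together with $\{0,1\}^I$. Here $I$ is the set of coordinates in which the point lies on a trisecting hyperplane. Whether a small cube touches the subcomplex $\bigcup_{\tau\subset\sigma}J_\tau$ depends only on its $\{0,1\}^I$ component. This property persists when a middle third is replaced by an outer third. So these small cubes are connected under adjacency.

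*Step 2: refinement.* Put $\beta=2|\mathcal K|+2$ and $\ell_j=\beta^{-j}$. Divide each cube of level $j$ into $\beta^m$ children of side $\ell_{j+1}$, indexed by digits in $\{0,\dots,\beta-1\}$. Assign distinct *special* digits $a_\tau\in\{2,4,\dots,\beta-2\}$ to the simplices $\tau$.

For every $\tau$-cube $Q$, define its *$\tau$-cross* as follows. It contains the *hub*, which is the child $(a_\tau,\dots,a_\tau)$. It also contains the straight rows of children joining the hub to those facets of $Q$ across which lies another $\tau$-cube. Give this cross the label $\tau$. All other children inherit the label of $Q$.

A point on a $\tau$-cross has at least $m-1$ coordinates in the digit interval of $a_\tau$. These intervals are disjoint and $m\ge3$, so crosses of different simplices never touch. Such a point lies in one parent or in two adjacent parents, all of which are $\tau$-cubes. Hence (L1) persists.

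For (L2), the children of $\sigma$-cubes that contain a given point are connected under adjacency, by (L2) for the parents. Some of them cease to be $\sigma$-cubes only if the point lies on a $\tau$-cross with $\tau\not\subset\sigma$. In that case these children form a combinatorial cube $\{0,1\}^I$. The ones removed are one vertex of it and some of that vertex's neighbors. Every remaining vertex can be joined to the opposite vertex by moves away from the removed one. Hence (L2) persists.

*Step 3: the limit.* Let $S_j(y)$ be the least label of a level-$j$ cube containing $y$. It increases with $j$, so it has an eventual value $S(y)$. Each $\{y\mid v\in S_j(y)\}$ is open, and therefore so is $\Omega_v$. The set $U_\sigma=\{y\mid S(y)\subset\sigma\}$ is closed. Parents of $\sigma$-cubes are $\sigma$-cubes, so each $y\in U_\sigma$ lies in a nested sequence of $\sigma$-cubes $Q_j(y)$.

Call a child *plain* if at least two of its digits are not special. Plain children keep their parent's label. They form a connected set, touch every child, and include all children meeting an edge of the parent. Consequently, the edges of every $\sigma$-cube lie in $U_\sigma$.

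Within a $\sigma$-cube of level $j$, any vertex of a child that is a $\sigma$-cube can thus be joined to any vertex of the parent along edges of $\sigma$-cubes, with length $O(\ell_j)$. Iterating gives two facts.

- The $\sigma$-cubes of any later level inside a given $\sigma$-cube form a connected set.
- Each $y\in U_\sigma$ is joined to the vertices of $Q_j(y)$ by paths in $U_\sigma$ of length $O(\ell_j)$.

Level-$j$ cubes at distance less than $c\ell_j$ share a vertex, and the level-$0$ $\sigma$-cubes form a connected set. So any $y,y'\in U_\sigma$ are joined in $U_\sigma$ by a path of length $O(d(y,y'))$. If $y\in Y_\sigma$ and this path is shorter than $\delta(y)/2$, it stays in $Y_\sigma$ with $\delta\ge\delta(y)/2$. Hence

$$p(y,y')\lesssim d(y,y')/\delta(y)\quad\text{for }y,y'\in Y_\sigma\text{ with }d(y,y')\le c\,\delta(y).\tag{4}$$

For a $\sigma$-cube $Q$ of level $j$, let $o(Q)$ be the lower corner of its $\sigma$-hub plus $\ell_{j+2}(1,\dots,1)$. If $Q,Q'$ are adjacent $\sigma$-cubes, the segment from $o(Q)$ to $o(Q')$ runs inside their $\sigma$-crosses along edges of level $j+2$. Every level-$(j+2)$ cube touching this segment is plain and has label $\sigma$. The same is true at the point $o(Q)$ itself. So this point and these segments lie in $Y_\sigma$, with $\delta\ge\ell_{j+2}$.

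This proves (S2) and the nonemptiness of $Y_\sigma$. With (L2), it also gives

$$p(o(Q),o(Q'))\lesssim1\quad\text{for touching }\sigma\text{-cubes of the same level}.\tag{5}$$

*Step 4: (S1) and (S3).* Property (S1) is immediate if $\delta(y)\ge c$, because $Y$ is bounded and every $Y_\sigma$ is nonempty. Otherwise choose $y_1$ at distance $\delta(y)$ with $S(y)\not\subset S(y_1)$, and the largest $j$ with $\delta(y)<c\ell_j$. An $S(y)$-cube containing $y$ touches an $S(y_1)$-cube containing $y_1$ at this level. By (L1), one of the two labels lies in $S(y)\cap S(y_1)$. Take $y_0$ to be a vertex of that cube.

For (S3), in view of (4), it suffices to bound $p(y,y')$ in terms of $\Lambda$. Put $r=\min\{\delta(y),\delta(y')\}$, and choose the largest $j$ with $\Lambda r<c\ell_j$. Then $Q_j(y)$ and $Q_j(y')$ touch. Choose $t$, depending only on $\Lambda$, with $\ell_{j+t}\le cr$.

The level-$(j+t)$ $\sigma$-cubes in $Q_j(y)\cup Q_j(y')$ form a connected set with at most $2\beta^{mt}$ members. Apply (5) along a chain of them, and (4) at the two ends. If no such $j$ exists, take $j=0$ and use all level-$t$ $\sigma$-cubes of $Y$. ∎

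### 3.3. Induction over the skeleta

**Proposition 3.8.** If $X$ has dimension $d\ge1$, there is a Lipschitz quotient $Y\times\mathbb T^{d(d+1)}\to X$.

*Proof.* On any product $Z=Y\times\mathbb T^n$, let $S$, $\delta_v$ and $\delta$ depend on the $Y$ component only. Define $Z_\sigma$ and $p$ as before. Properties (S1)–(S3) remain valid. Put $Z^{(i)}=\{z:|S(z)|\le i+1\}$, and let $X^{(i)}$ be the $i$-skeleton. We prove the following by induction.

> **Claim $(i)$.** With $n=i(i+1)$, there is a Lipschitz map $F:Z\to X$ such that $F_v\asymp\delta_v$ for all $v$, and $F:Z^{(i)}\to X^{(i)}$ is a Lipschitz quotient.

For $i=0$, take $F_v=\delta_v/\sum_{v'}\delta_{v'}$. Every vertex is attained and $Y$ is bounded, so (2) holds on $Z^{(0)}$.

Now let $F$ satisfy Claim $(i-1)$. On $Z^{(i)}$, put $\delta^*=0$ on $Z^{(i-1)}$ and $\delta^*=\delta$ elsewhere.

*Step 1: metrics on an $i$-simplex $\sigma$.* On the open simplex $\sigma^\circ$, put $D(x)=\min_{v\in\sigma}x_v$. Let $q$ be the length metric with line element $|dx|/D(x)$. It is proper and geodesic, and concavity of $D$ gives

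$$q(x,x')\le\frac{\|x-x'\|}{\min\{D(x),D(x')\}}.$$

If $q(x,x')$ is bounded, then $x_v\asymp x'_v$ for all $v\in\sigma$, and $\|x-x'\|\lesssim D(x)q(x,x')$.

The closed $q$-balls are convex, as in [12]. Indeed, the ball of radius $\rho$ consists of the endpoints of paths on $[0,1]$ that start at its center and satisfy $\|\gamma'\|\le\rho D(\gamma)$. Convex combinations of paths preserve this inequality.

Similarly, if $p(z,z')$ is bounded, then $\delta(z)\asymp\delta(z')$ and $d(z,z')\lesssim\delta(z)p(z,z')$. Together with (S3) and the closedness of $U_\sigma$, this shows that $(Z_\sigma,p)$ is a proper length space, hence geodesic. Since $D(F(z))\asymp\delta(z)$, the map $F:(Z_\sigma,p)\to(\sigma^\circ,q)$ is Lipschitz.

*Step 2: approximate openness.* We show that there is $A_0$ such that, for all $z\in Z^{(i)}$ and $x\in\sigma^\circ$, some $z'\in Z_\sigma$ satisfies

$$q(F(z'),x)\le A_0,\qquad d(z,z')\lesssim r:=\delta^*(z)+\|F(z)-x\|.\tag{6}$$

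By (S1), choose $z_0\in Z^{(i-1)}$ with $d(z,z_0)\lesssim\delta^*(z)$. Then $\|F(z_0)-x\|\lesssim r$. Some coordinate of $F(z_0)$ indexed by $\sigma$ vanishes, so $D(x)\lesssim r$.

Choose $x_0$ on the boundary of $\sigma$ with $\|x-x_0\|\le D(x)$. Claim $(i-1)$ gives $z_1$ with $F(z_1)=x_0$ and $d(z_0,z_1)\lesssim r$. Here $S(z_1)=\operatorname{supp}x_0\subset\sigma$.

By (S2), there is $z'\in Z_\sigma$ with $d(z_1,z')\lesssim D(x)$ and $\delta(z')\gtrsim D(x)$. Thus $\|F(z')-x\|\lesssim D(x)$ and $D(F(z'))\gtrsim D(x)$, which proves (6).

*Step 3: thickening.* We apply Lemma 3.4 to $F:Z_\sigma\to\sigma^\circ$ with $A=A_0+2$. Condition (i) holds because $Z_\sigma$ is geodesic.

For (ii), let $q(F(z),x)\ge A$. Choose $x'$ at distance $A$ from $F(z)$ on a geodesic to $x$, and apply (6) to $x'$. The resulting $z'$ satisfies $q(F(z'),x)\le q(F(z),x)-2$. It also satisfies $d(z,z')\lesssim\delta(z)\asymp\delta(z')$, so (S3) bounds $p(z,z')$ by a constant $B$.

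We obtain sets $E(z)\subset\sigma^\circ$. Identify the direction space of $\sigma$ with $\mathbb R^i$, and put

$$\widehat E(z)=(E(z)-F(z))/\delta(z).$$

By Step 1 and Lemma 3.4(a), these sets satisfy the hypothesis of Lemma 3.5 with a common $c$. By Lemma 3.4(b), the Hausdorff distance between $\widehat E(z)$ and $\widehat E(z')$ is $O(p(z,z'))$ when $p(z,z')\le1$.

For $w\in\mathbb T^{2i}$, define

$$F^+(z,w):=F(z)+\delta(z)\,H_{\widehat E(z)}\big(W_{\delta(z)}(w)\big)\qquad(z\in Z_\sigma).$$

Do this for every $i$-simplex. On $Z^{(i-1)}$, put $F^+(z,w)=F(z)$ and $E(z)=\{F(z)\}$. Then:

- $\|F^+-F\|\lesssim\delta^*$, and $F^+_v\asymp F_v$ for all $v$.
- Each $F^+(z,\cdot)$ is a Lipschitz quotient onto $E(z)$, with uniform constants, by Lemmas 3.5 and 3.6.

*Step 4: $F^+$ is Lipschitz.* Only the dependence on $z$ remains to be checked. Suppose $z,z'$ lie in the same $Z_\sigma$ with $\dim\sigma=i$, and $d(z,z')\le c\delta(z)$. Lemmas 3.5 and 3.6 and (S3) give

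$$\|F^+(z,w)-F^+(z',w)\|\lesssim\delta(z)p(z,z')\lesssim d(z,z').$$

For every other pair in $Z^{(i)}$, we have $\delta^*(z)+\delta^*(z')\lesssim d(z,z')$. The estimate then follows from $\|F^+-F\|\lesssim\delta^*$.

*Step 5: $F^+$ satisfies (2).* Let $x\in X^{(i)}$ and $r=\|F^+(z,w)-x\|>0$. It suffices to find $z'$ with $d(z,z')\lesssim r$ and $x\in E(z')$. Indeed, then $\|F^+(z',w)-x\|\lesssim r$, and changing $w$ by $O(r)$ reaches $x$.

Suppose first that $r\le c\delta^*(z)$, and put $\sigma=S(z)$. Then $x\in\sigma^\circ$ and $q(x,E(z))\lesssim r/\delta(z)$. Lemma 3.4(c) gives $z'$ with $x\in E(z')$ and $p(z,z')\lesssim r/\delta(z)$. Hence $d(z,z')\lesssim r$.

Otherwise $\delta^*(z)+\|F(z)-x\|\lesssim r$. If $x\in X^{(i-1)}$, use (S1) and Claim $(i-1)$. If $x$ lies in an open $i$-simplex, use (6) and Lemma 3.4(a).

*Step 6: extension.* Extend each coordinate $F_v^+$ to a Lipschitz function on $Z\times\mathbb T^{2i}$. Truncate it to $[cF_v,F_v/c]$, with $c$ so small that the values on $Z^{(i)}\times\mathbb T^{2i}$ are unchanged. Then divide by the sum of the coordinates. The support of the result is $S(z)$, so it takes values in $X$. It satisfies Claim $(i)$.

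Claim $(d)$ is the proposition. ∎

**Proof of Theorem 3.1.** Identify $C$ with $X$ by a bi-Lipschitz map.

(a) Choose $\Sigma$ of genus at least one and at least the number of elements in a generating set of $\pi_1(X)$. The surface $\Sigma$ maps onto a wedge of that many circles, surjectively on $\pi_1$. Hence $Y=\Sigma\times\mathbb T$ has a map to $X$ that is onto on $\pi_1$.

The universal cover of $\Sigma$ is PL homeomorphic to $\mathbb R^2$. So there is a locally bi-Lipschitz covering $\mathbb R^{d^2+d+3}\to Y\times\mathbb T^{d(d+1)}$. Compose it with the map of Proposition 3.8. The argument of Lemma 2.2(a) applies locally and gives (1).

(b) Given the torus map, add circle factors if $t<3$. Lift it to the finite cover $X'$ of $X$ that corresponds to its image on $\pi_1$. The lift is onto on $\pi_1$, so Proposition 3.8 applies to $X'$.

The covering $X'\to X$ is a Lipschitz quotient by path lifting, because the length metric of a connected finite complex is comparable to its ambient metric. This proves sufficiency. Any two commuting elements of $\pi_1$ come from a map of $\mathbb T^2$, which gives the last sentence of (b).

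Necessity in (b), and part (c), are proved in the Appendix. ∎

**Proof of Corollary 3.3.** The intersection of $C$ with the unit ball is contractible, so Theorem 3.1(b) gives a Lipschitz quotient $F$ onto it. Translate so that $F(0)=0$. The maps $y\mapsto nF(y/n)$ are Lipschitz quotients onto the intersection of $C$ with the ball of radius $n$, with the same constants. A subsequence converges locally uniformly. Property (2) passes to the limit by compactness. ∎

**Remark 3.9** (Comparisons and limits).

(a) *Smoothness must be given up.* A smooth uniformly lossless map onto a closed manifold has a differential whose smallest singular value is bounded below. Horizontal lifts then exist globally, so the map is a fiber bundle. Its fiber is a finite-dimensional manifold with the homotopy type of the loop space of $C$. By Serre's theorem [13], this is impossible if $\pi_1(C)$ is finite and $d\ge1$.

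(b) *Earlier geometric work.* Le Donne and Pankka [14] showed that closed manifolds that are Lipschitz quotients of Euclidean space have virtually abelian fundamental group. Theorem 3.1(c) follows their method. Walsh [11] constructed continuous open maps onto polyhedra, without the metric control needed for (1). Lipschitz quotients onto spheres are classical, through periodic branched covers. The partition in Lemma 3.7 borrows ideas from the Menger sponge and the lakes of Wada. To our knowledge, the general existence statements above are new.

(c) *What remains open.* The conditions in Theorem 3.1(b) and (c) differ when the abelian subgroup has rank at least three. For example, the $2$-skeleton of $\mathbb T^3$ fails the condition in (b), because its third homology vanishes. We do not characterize nonperiodic uniformly lossless parametrizations in this range. We have also not verified Definition 2.3 for matrices of rank at most $r$ with $r\ge2$.

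## 4. Application to variable smoothing

### 4.1. Convergence without a boundedness assumption

Let $C$ be compact, and let $F:\mathbb R^m\to C$ be an $L_F$-Lipschitz map satisfying (2). Following [1, 15], put $f_n=h+{}^{\mu_n}g\circ G$, where ${}^\mu g$ is the Moreau envelope. Since $F$ is nonsmooth, we replace the gradient step by a poll. Smoothing was combined with direct search in [16].

> **Algorithm 1.** Choose $y_1\in\mathbb R^m$ and $0<\mu_1\le1/(2\eta)$. For $n=1,2,\dots$:
> 1. Set $\mu_n=\mu_1n^{-1/3}$ and $r_n=n^{-2/3}$.
> 2. Take a finite $\theta_n$-net $P_n$ of the closed unit ball, with $0\in P_n$.
> 3. Let $y_{n+1}$ minimize $f_n\circ F$ over $y_n+r_nP_n$.

**Theorem 4.1.** Put $x_n=F(y_n)$. Suppose either that

(a) $\theta_n=n^{-1/3}$, or that

(b) $C$ is a closed smooth submanifold and $\theta_n=1/(4\kappa L_F)$.

For every $n_0$, there are $n\in[n_0,2n_0]$ and $\hat x\in C$ such that

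$$\|\hat x-x_n\|\lesssim r_n,\qquad d\big(-\nabla f_n(\hat x),N_C(\hat x)\big)\lesssim n_0^{-1/3}.$$

The constants do not depend on $y_1$. As $n_0\to\infty$, the selected points $x_n$ have cluster points, and each cluster point satisfies $0\in\partial f(x)+N_C(x)$.

*Proof.* We use the standard estimates for Moreau envelopes [15]. On the convex hull of $C$, the functions $f_n$ are uniformly bounded and uniformly Lipschitz, and $\nabla f_n$ is $O(1/\mu_n)$-Lipschitz. Also $0\le f_{n+1}-f_n\lesssim\mu_n-\mu_{n+1}$.

Thus the decreases $\Delta_n=f_n(x_n)-f_n(x_{n+1})\ge0$ have a bounded sum. Since $\sum_{n=n_0}^{2n_0}r_n\gtrsim n_0^{1/3}$, some $n$ in this range has $\Delta_n/r_n\lesssim n_0^{-1/3}$. By (2), every $x\in C$ with $\|x-x_n\|\le r_n/\kappa$ lies within $L_F\theta_nr_n$ of the image of a polled point.

In case (a), it follows that $f_n(x_n)\le f_n(x)+e\,r_n$ for all such $x$, with $0<e\lesssim n_0^{-1/3}$. Let $\hat x$ minimize $f_n(x)+2\kappa e\|x-x_n\|$ over these points. Then $\|\hat x-x_n\|\le r_n/(2\kappa)$, so the ball constraint is inactive. Fermat's rule gives $d(-\nabla f_n(\hat x),N_C(\hat x))\le2\kappa e$.

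In case (b), let $\xi$ be the tangential part of $\nabla f_n(x_n)$. For $x\in C$,

$$f_n(x)\le f_n(x_n)+\langle\xi,x-x_n\rangle+O(\|x-x_n\|^2/\mu_n).$$

If $\xi\ne0$, follow the geodesic from $x_n$ in direction $-\xi$ for length $r_n/\kappa$. A polled point has image within $r_n/(4\kappa)$ of its endpoint. Hence

$$\Delta_n\ge\frac{3r_n}{4\kappa}\|\xi\|-O(r_n^2/\mu_n).$$

This gives $\|\xi\|\lesssim n_0^{-1/3}$, and we take $\hat x=x_n$.

Finally, $\nabla f_n(\hat x)=\nabla h(\hat x)+\mathrm DG(\hat x)^*v$, where $v\in\partial g(z)$ for some $z$ with $\|z-G(\hat x)\|\lesssim\mu_n$. The last assertion follows from compactness, the closed graphs of $\partial g$ and $N_C$, and the chain rule. ∎

Call $\hat x$ *$\epsilon$-stationary* if the normal-cone residual and $\|z-G(\hat x)\|$ are both at most $\epsilon$. Theorem 4.1 finds an iterate within $\epsilon$ of such a point in $O(\epsilon^{-3})$ iterations. In case (a), the poll grows with $n$. In case (b), it is fixed, so the number of cost evaluations is also $O(\epsilon^{-3})$.

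### 4.2. Sparse spectral clustering

The model in [1] minimizes $\operatorname{Tr}(LP)+\lambda\,r(P)$ over the rank-$k$ orthogonal projectors $P\in\mathbb R^{N\times N}$. Here $L$ is a graph Laplacian, and $r$ is a Lipschitz weakly convex penalty such as the $\ell_1$-norm or MCP. For $0<k<N$ and $N\ge3$, the constraint set is a Grassmann manifold with fundamental group $\mathbb Z/2$.

Theorem 3.2 therefore gives a single periodic parametrization in $k(N-k)+3$ variables, independent of the data and the penalty. It creates no false local minimizers and no false regular or limiting stationary points. Theorem 4.1(b) applies from every initial point.

The poll size is exponential in the number of variables, and we have not bounded $\kappa L_F$. The result shows that a fixed parametrization with these guarantees exists. It does not claim a computational advantage over [1].

## Appendix: Necessary conditions for uniformly lossless parametrization

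The necessary conditions hold under a weaker hypothesis than (1).

**Theorem A.1.** Let $C$ be a connected Lipschitz polyhedron and $F:\mathcal Y\to C$ a Lipschitz map. Suppose that, for every Lipschitz $\varphi$ and every sequence $(y_n)$,

$$|\nabla(\varphi\circ F)|(y_n)\to0\ \Longrightarrow\ |\nabla\varphi|(F(y_n))\to0.$$

Then $\pi_1(C)$ has an abelian subgroup of finite index. If $F$ is periodic, the induced torus map has finite-index image on $\pi_1$.

*Proof.* Give $C$ the length metric of its complex, and lift $F$ to $\widetilde F:\mathcal Y\to\widetilde C$, the universal cover. Choose $r>0$ so that the covering preserves distances smaller than $4r$. Take a finite $r$-net $\{x_j\}$ of $C$.

The function $\varphi_j=d(\cdot,x_j)$ has slope $1$ away from $x_j$. By hypothesis, there is $\varepsilon>0$ such that $|\nabla(\varphi_j\circ F)|(y)>\varepsilon$ whenever $F(y)\ne x_j$.

Suppose $\widetilde F(y)$ is within $3r$ of a lift $\tilde x_j$. Let $y'$ minimize $d(\widetilde F(\cdot),\tilde x_j)+\varepsilon\|\cdot-y\|$. Then $\|y'-y\|\le3r/\varepsilon$ and $d(\widetilde F(y'),\tilde x_j)\le3r$. The slope of $\varphi_j\circ F$ at $y'$ is at most $\varepsilon$, so $\widetilde F(y')=\tilde x_j$.

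Repeat this along lifted net points near a geodesic. For every $y$ and $\tilde x\in\widetilde C$, we obtain $y'$ with

$$d(\widetilde F(y'),\tilde x)\le r,\qquad\|y'-y\|\lesssim d(\widetilde F(y),\tilde x)+1.\tag{7}$$

If $F$ is periodic, the image of $\widetilde F$ stays within bounded distance of an orbit of the image subgroup. By (7), that subgroup has finite index.

The rest follows the strategy of [14]. By (7) and the Lipschitz bound, balls of radius $R$ in $\widetilde C$ are covered by $O(R^{\dim\mathcal Y})$ balls of a fixed radius. Hence $\pi_1(C)$ has polynomial growth. By Gromov's theorem [17], it has a torsion-free nilpotent subgroup $\Gamma$ of finite index.

Compose $\widetilde F$ with a quasi-isometry $\widetilde C\to\Gamma$. By Pansu's theorem [18], the rescaled word metrics on $\Gamma$ converge to the Carnot group $\mathbb G$ associated with its Malcev completion. A subsequence of the rescaled maps converges, and (7) shows that the limit is a Lipschitz quotient $\mathcal Y\to\mathbb G$.

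By Pansu's differentiability theorem [19], its blow-up at some point is a group homomorphism. This blow-up still satisfies (2), so it is surjective. Thus $\mathbb G$ is abelian, and so is $\Gamma$. ∎
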